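# SHARP HÖLDER EXPONENTS ALONG OPTIMAL TRAJECTORIES FOR THE VALUE FUNCTION OF A MAYER PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinestrari proved that the value function of a Mayer problem with a $C^1$ cost is differentiable at the interior points of nondegenerate optimal trajectories, provided the velocity sets are convex with $C^1$ boundary and the Hamiltonian is $C^{1,1}$ for $p\neq0$. We determine how far this conclusion can be strengthened, under the same assumptions, in dimension $n\ge2$. If the cost is $C^{1,\alpha}$ and the boundaries are locally uniformly $C^{1,\beta}$, the gradient satisfies a pointwise Hölder estimate with exponent $\alpha\beta/(1+\beta-\alpha\beta)$, and planar examples show that this is optimal. For $\alpha<1$ every system loses regularity: some $C^{1,\alpha}$ cost gives an exponent at most $\alpha/(2-\alpha)$. Real analytic Hamiltonians attain this exponent regardless of $\beta$, while for $C^\infty$ data no general rate of differentiability exists. We also find the largest possible Hausdorff dimension of the set where a $C^{1,\alpha}$ cost gives an exponent at most $\alpha/(2-\alpha)$.

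## 1. Introduction

This paper deals with the Mayer problem

$$(\mathbf M)\qquad \text{minimize } g(y(T))$$

among the solutions of

$$y'(\tau)=f(y(\tau),u(\tau)),\quad u(\tau)\in U,\quad \tau\in[t,T],\qquad y(t)=x\in\mathbb R^n. \tag{1.1}$$

Its value function $V(t,x)$ solves, in the viscosity sense, the equation $-\partial_tV+H(x,\nabla V)=0$ with $V(T,\cdot)=g$, where

$$H(x,p)=\max_{u\in U}\,-p\cdot f(x,u).$$

In the calculus of variations with a Tonelli Lagrangian, the value function is differentiable at the interior points of minimizers. Moreover, its gradient satisfies a Lipschitz estimate at these points, however rough the final cost may be (see [7, 10, 13]). The Hamiltonian of **(M)** is homogeneous of degree one in $p$, so this theory does not apply.

Cannarsa and Tessitore [8] showed that, for smooth convex velocity sets, the superdifferential of $V$ has dimension at most one at such points. Sinestrari [16] obtained differentiability. He assumes that $H$ is $C^{1,1}$ for $p\ne0$, that $g$ is semiconcave and differentiable at $y(T)$, and that $0$ is not a reachable gradient of $V$ at the initial point. The sets $f(x,U)$ are convex, and either they have a $C^1$ boundary or $f=f(u)$.

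Related results for differential inclusions and exit time problems appear in [3, 5, 6]. Cannarsa, Frankowska and Scarinci [4] proved that, for sufficiently smooth data, $V(s,\cdot)$ is $C^2$ near an optimal trajectory with nonvanishing dual arc, provided $V(t,\cdot)$ has a proximal subgradient at the initial point. To our knowledge, no rate of differentiability has been derived from the mere fact that a point is interior to an optimal trajectory of **(M)**.

Our purpose is to find this rate under the hypotheses of [16], for $n\ge2$. Let $g$ be $C^{1,\alpha}$, and let the sets $f(x,U)$ have locally uniformly $C^{1,\beta}$ boundaries, with $\alpha,\beta\in\,]0,1]$. Theorem 3.3 gives a pointwise Hölder estimate for $DV$ at $(s,y(s))$, $t<s<T$, with exponent

$$\gamma=\frac{\alpha\beta}{1+\beta-\alpha\beta}. \tag{1.2}$$

If $f=f(u)$, or if $H$ is real analytic for $p\neq0$, we obtain the exponent $\alpha/(2-\alpha)$ with no Hölder condition on the boundaries.

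The exponent (1.2) is smaller than $\alpha$ unless $\alpha=\beta=1$. To see where it comes from, move the point $y(s)$ by $\delta$. A competitor ending at distance $r$ from $y(T)$ may pay as little as $r^{1+1/\beta}$ for its deviation. It may also gain $\delta r^\alpha$, because it meets a different slope of $g$. The two terms balance when $r^\alpha=\delta^\gamma$.

Section 4 shows that this loss really occurs. For *every* system in our class and every $\alpha<1$, an explicit $C^{1,\alpha}$ cost has exponent at most $\alpha/(2-\alpha)$ along a whole optimal trajectory (Th. 4.1). Planar examples show that (1.2) is optimal for all $\alpha,\beta$ (Th. 4.3). They also show that the theorem of [16] admits no rate at all, even when $f$, $H$ and $g$ are $C^\infty$ (Th. 4.4). In contrast, an analytic Hamiltonian and a smooth cost make $V$ smooth near the interior of the trajectory (Cor. 3.4).

In Section 5 we consider $C^{1,\alpha}$ costs with $\alpha<1$. At a fixed time, the points with exponent at most $\alpha/(2-\alpha)$ form a set of dimension at most $n-1+1/(2-\alpha)$. For the system $y'=u$, $|u|\le1$, and a suitable cost, this bound is attained by interior points of optimal trajectories.

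The proof of Theorem 3.3 adapts Mather's idea of shortening a broken minimizer [13]; Hölder versions of that idea for Lagrangian actions are in [18, Ch. 8]. The closest lower bound we know is due to Suhr [17, Th. 2.10 and the subsequent example]. He showed that the directions of causal minimizers in Lorentzian optimal transport are $1/2$-Hölder and no better. This corresponds formally to $\alpha=0$, $m=2$ in estimate (3.7) below.

## 2. Preliminaries

Let $n\ge2$, let $U\subset\mathbb R^d$ be compact, and let $f:\mathbb R^n\times U\to\mathbb R^n$ be continuous. The following hypotheses are in force throughout. They are those of [16], with singletons excluded as velocity sets.

**(H1)** $f$ is Lipschitz in $x$, uniformly in $u$. The derivative $f_x$ exists, is continuous, and is locally Lipschitz in $x$, uniformly in $u$.

**(H2)** Each set $f(x,U)$ is convex and has more than one point, $H\in C^{1,1}_{loc}(\mathbb R^n\times(\mathbb R^n\setminus\{0\}))$, and $g$ is locally semiconcave.

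Semiconcavity is meant with an arbitrary modulus, as in [7], so every $C^1$ cost is allowed. Smoothness of $H$ always refers to the region $p\neq0$. Some results need one of the following conditions, where $0<\beta\le1$.

**(H3)** Each set $f(x,U)$ has a $C^1$ boundary.

**(H3$_\beta$)** Condition (H3) holds, and the unit normal to $\partial f(x,U)$ is $\beta$-Hölder continuous, with a constant locally bounded in $x$.

The point of $\partial f(x,U)$ with inner normal $q$ is $-H_p(x,q)$. Hence (H3$_\beta$) gives

$$|q-q'|\le C|H_p(x,q)-H_p(x,q')|^\beta,\qquad |q|=|q'|=1. \tag{2.1}$$

We write $D^+v$ for the superdifferential and $D^*v$ for the set of reachable gradients, that is, limits of gradients at nearby points. The symbols $\nabla,\nabla^+$ refer to the $x$ variable. A locally semiconcave function $v$ is locally Lipschitz, $D^+v=\operatorname{co}D^*v$, and $D^+v$ has a closed graph. It is differentiable exactly where $D^+v$ is a singleton (see [7]).

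**Definition 2.1.** Let $0<\gamma\le1$. A locally semiconcave function $v$ is *$\gamma$-regular at $\xi$* if it is differentiable at $\xi$ and there is $C$ such that

$$|q-Dv(\xi)|\le C|\xi'-\xi|^\gamma\qquad\text{for all $\xi'$ near $\xi$ and all } q\in D^+v(\xi').$$

It suffices to check this at the points $\xi'$ of differentiability. A $C^{1,\gamma}$ function is $\gamma$-regular everywhere. If $v$ is $\gamma$-regular at $\xi$, then for small $r$

$$v(\xi')-v(\xi'')=Dv(\xi)\cdot(\xi'-\xi'')+O(r^\gamma|\xi'-\xi''|),\qquad \xi',\xi''\in B(\xi,r). \tag{2.2}$$

An *extremal* is a solution $(y,p)$, with $p\ne0$, of

$$y'=-H_p(y,p),\qquad p'=H_x(y,p). \tag{2.3}$$

Extremals exist for all times and are locally Lipschitz functions of their initial data. They remain extremals when $p$ is multiplied by a positive constant. By Filippov's lemma, $y$ solves (1.1) for some control.

We use three known results. For the first, see [2] or [16, Sect. 2 and Th. 3.2].

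**Theorem 2.2.** *The function $V$ is locally semiconcave, and $\partial_tV=H(x,\nabla V)$ wherever it is differentiable. Moreover:*

(i) *If $y$ is optimal on $[t,T]$ and $Dg(y(T))$ exists and is nonzero, then there is an extremal $(y,p)$ with $p(T)=Dg(y(T))$, and $p(s)\in\nabla^+V(s,y(s))$ on $[t,T]$.*

(ii) *If $V$ is differentiable at $(t,x)$ and $\nabla V(t,x)\neq0$, then the extremal with $y(t)=x$, $p(t)=\nabla V(t,x)$ is optimal, and $p(T)\in D^+g(y(T))$.*

**Theorem 2.3** ([16], Lem. 3.4 and Ths. 3.5, 3.8, 4.2).

(i) *Assume (H3) or $f=f(u)$. Let $y$ be optimal for $(t,x)$, with $0\notin D^*V(t,x)$ and $g$ differentiable at $y(T)$. Then $Dg(y(T))\ne0$, and $V$ is differentiable at $(s,y(s))$ for $t<s<T$.*

(ii) *If $0\in D^*V(t,x)$, then some optimal trajectory for $(t,x)$ satisfies $0\in D^+g(y(T))$.*

The third result combines Filippov's compactness theorem with the maximum principle for boundary trajectories [11, Ch. 4], written in Hamiltonian form.

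**Theorem 2.4.** *The set of points reachable at time $b$ from $(a,x)$ is compact. Each of its boundary points equals $y(b)$ for some extremal $(y,p)$ with $y(a)=x$.*

In the estimates below, states range in a bounded set and covectors in a compact subset of $\mathbb R^n\setminus\{0\}$. The positive constants $c,C$ may depend on these sets. We write $\|\cdot\|_J$ for the supremum norm on $J$, and define the *excess*

$$E(x,q,u)=H(x,q)+q\cdot f(x,u)\ge0 .$$

It vanishes when $f(x,u)=-H_p(x,q)$.

**Lemma 2.5.** *We have*

$$|f(x,u)+H_p(x,q)|^2\le CE(x,q,u),\qquad E(x',q,u)\le 2E(x,q,u)+C|x'-x|^2. \tag{2.4}$$

*If (H3$_\beta$) holds and $f(x,u)=-H_p(x,p)$, then*

$$E(x,q,u)\ge c\,\Big|\frac q{|q|}-\frac p{|p|}\Big|^{1+1/\beta}. \tag{2.5}$$

*Proof.* The gradient $DE$ with respect to $(x,q)$ is locally bounded and locally Lipschitz, uniformly in $u$. Evaluating $E$ at $(x,q)-c\,DE$ for a small $c$, we find $0\le E-\frac c2|DE|^2$. This gives the first inequality in (2.4), and Taylor's formula gives the second.

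For (2.5) we may assume $|p|=|q|=1$ and $r=|p-q|>0$. If $q'\in B(q,r/4)$, then $q'/|q'|$ is at distance at least $r/2$ from $p$. By (2.1),

$$|D_qE(x,q',u)|=|H_p(x,q')-H_p(x,p)|\ge cr^{1/\beta}.$$

Follow the curve of steepest descent of $E(x,\cdot,u)$ from $q$ for a length $r/4$. Then $E$ decreases by at least $cr^{1+1/\beta}/4$ and stays nonnegative. □

## 3. Hölder regularity along optimal trajectories

We begin with two lemmas. The first is a form of the uniform convexity of reachable sets for short times, which goes back to Pliś [14].

**Lemma 3.1.** *Let $(y,p)$ be an extremal, let $z$ be a trajectory with control $w$, and set $\xi=z-y$. Then*

$$(p\cdot\xi)'=E(z,p,w)+O(|\xi|^2)\quad\text{a.e.} \tag{3.1}$$

*There is $\tau_0>0$ such that, if $\xi(a)=0$ and $0<b-a\le\tau_0$, then*

$$\|\xi\|_{[a,b]}^2+\int_a^bE(z,p,w)\,d\tau\le C\,p(b)\cdot\xi(b). \tag{3.2}$$

*Proof.* Since $p\cdot H_p=H$, we have

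$$(p\cdot\xi)'=H_x(y,p)\cdot\xi+H(y,p)-H(z,p)+E(z,p,w),$$

which is (3.1). By (2.4), $|\xi'|\le C\sqrt{E(z,p,w)}+C|\xi|$. If $\xi(a)=0$, Gronwall's lemma gives $\|\xi\|^2_{[a,b]}\le C(b-a)\int_a^bE$. Integrating (3.1), we obtain

$$\int_a^bE\le p(b)\cdot\xi(b)+C(b-a)^2\int_a^bE,$$

and (3.2) follows when $b-a$ is small. □

Suppose in particular that $z$ uses the control of $y$ and that $\xi(a)=h$. Then $|\xi|\le C|h|$, and $E(z,p,w)\le C|h|^2$ by (2.4). Therefore (3.1) gives

$$p(T)\cdot\xi(T)=p(a)\cdot h+O(|h|^2). \tag{3.3}$$

We consider three classes of systems and attach a number $m\ge2$ to each:

- **(a)** (H3$_\beta$) holds, and $m=1+1/\beta$;
- **(b)** $f=f(u)$, and $m=2$;
- **(c)** (H3) holds, $H$ is real analytic, and $m=2$.

The next lemma limits how fast two extremals can separate. In case (c) it is a Bernstein-type inequality for an analytic family (compare [15]).

**Lemma 3.2.** *Assume (a), (b) or (c), and let $J\subset[0,T]$ be an interval of positive length. If $(y_1,p_1)$ and $(y_2,p_2)$ are extremals and $u_2$ is a control for $y_2$, then*

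$$\|y_1-y_2\|_{[0,T]}^m\le C_J\Big(\|y_1-y_2\|_J^2+\int_JE(y_2,p_1,u_2)\,d\tau\Big).$$

*Proof.* In case (a), by (2.5) there is a time in $J$ at which

$$\Big|\frac{p_1}{|p_1|}-\frac{p_2}{|p_2|}\Big|^m\le C_J\int_JE(y_2,p_1,u_2)\,d\tau.$$

We normalize both covectors at that time. The claim follows from Lipschitz dependence on the data and from $m\ge2$.

In case (b) the function $y_1-y_2$ is affine, and the claim is clear.

In case (c), let $\lambda$ denote the pair of initial data, and set $F(\lambda,\tau)=y_1(\tau)-y_2(\tau)$. This function is real analytic, and so are

$$A(\lambda)=\int_0^T\big(|F|^2+|\partial_\tau F|^2\big)\,d\tau,\qquad B(\lambda)=\int_J|F|^2\,d\tau.$$

It suffices to prove $A\le CB$ on compact sets. If this fails, some point $(\lambda_0,0)$ lies in the closure of the semianalytic set $\{(\lambda,\mu):B(\lambda)<\mu A(\lambda)\}$. By the curve selection lemma [12], there is an analytic arc $(\lambda(\epsilon),\mu(\epsilon))$ that starts at $(\lambda_0,0)$ and lies in this set for small $\epsilon>0$.

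Since $A(\lambda(\epsilon))>0$, we can write $F(\lambda(\epsilon),\tau)=\epsilon^kG(\epsilon,\tau)$, with $G$ analytic and $G(0,\cdot)\not\equiv0$. By analyticity, $G(0,\cdot)$ does not vanish identically on $J$. Thus $B/A$ has a positive limit along the arc, which contradicts $\mu(\epsilon)\to0$. □

**Theorem 3.3.** *Assume (H1), (H2) and one of (a), (b), (c). Let $y$ be optimal for $(t,x)$. Suppose that $0\notin D^*V(t,x)$ and that $g$ is $\alpha$-regular at $y(T)$, with $0<\alpha\le1$. Then, for $t<s<T$, the function $V$ is $\gamma$-regular at $(s,y(s))$ with*

$$\gamma=\frac{\alpha}{m-\alpha}.$$

In case (a) this is the exponent (1.2).

*Proof.* By Theorems 2.2 and 2.3, there is an extremal $(y,p)$ with $p(T)=Dg(y(T))$. Moreover, $V$ is differentiable along $y$ on $]t,T[$, with $\nabla V=p$. Fix $t<a<s<b<T$ with $b-a\le\tau_0$, and set

$$J=[a,(a+s)/2],\qquad \tilde J=[(s+b)/2,b].$$

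Let $(s',x')$ be a point of differentiability of $V$ close to $(s,y(s))$, with $s'$ between $J$ and $\tilde J$. Put $h=x'-y(s')$. We shall prove that $|\nabla V(s',x')-p(s')|\le C|h|^\gamma$, and we may assume $h\neq0$.

Let $(\tilde y,\tilde p)$ be the optimal extremal from $(s',x')$ given by Theorem 2.2(ii). Denote by $u,\tilde u$ the controls of $y,\tilde y$, and set

$$r=\|\tilde y-y\|_{[s',T]},\qquad \varepsilon=|h|\,r^\alpha .$$

As $(s',x')\to(s,y(s))$ we have $\nabla V(s',x')\to p(s)$, so $r\to0$. Since $|h|\le r$, we may assume $|h|^2\le\varepsilon$. The $\alpha$-regularity of $g$ gives $|\tilde p(T)-p(T)|\le Cr^\alpha$, and therefore

$$\|\tilde p-p\|_{[s',T]}\le Cr^\alpha. \tag{3.4}$$

*Step 1: a broken trajectory is almost optimal.* Let $\hat y$ follow $y$ up to time $s'$ and use $\tilde u$ afterwards, and call $\hat u$ its control. Let $\check y$ start from $(s',x')$ and use $u$. By (2.2), (3.3) and (3.4),

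$$g(\hat y(T))=g(\tilde y(T))-\tilde p(s')\cdot h+O(\varepsilon),\qquad g(\check y(T))=g(y(T))+p(s')\cdot h+O(\varepsilon).$$

Optimality of $\tilde y$ gives $g(\tilde y(T))\le g(\check y(T))$. Using (3.4) again, we obtain

$$g(\hat y(T))\le g(y(T))+C\varepsilon. \tag{3.5}$$

*Step 2: the broken trajectory is close to an extremal.* Let $\zeta=\hat y(T)-C_1\varepsilon\, p(T)$. By (2.2) and (3.5), $g(\zeta)<g(y(T))$ if $C_1$ is a large constant and $r$ is small. Hence $\zeta$ cannot be reached at time $T$ from $(a,y(a))$.

Let $R$ be the set reachable at time $b$ from $(a,y(a))$. Solving the state equation backwards from $(T,\zeta)$ with the control $\tilde u$, we find a point outside $R$ within $C\varepsilon$ of $\hat y(b)\in R$. So $\partial R$ also has a point within $C\varepsilon$ of $\hat y(b)$. By Theorem 2.4, this point is $y_1(b)$ for an extremal $(y_1,p_1)$ with $y_1(a)=y(a)$ and $|p_1(b)|=1$. Lemma 3.1 yields

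$$\|\hat y-y_1\|^2_{[a,b]}+\int_a^bE(\hat y,p_1,\hat u)\,d\tau\le C\varepsilon. \tag{3.6}$$

*Step 3: conclusion.* On $J$ we have $(\hat y,\hat u)=(y,u)$. On $\tilde J$ we have $\hat u=\tilde u$ and $|\hat y-\tilde y|^2\le C\varepsilon$. Thus (3.6) and (2.4) imply

$$\|y-y_1\|_J^2+\int_JE(y,p_1,u)\,d\tau\le C\varepsilon,\qquad \|\tilde y-y_1\|_{\tilde J}^2+\int_{\tilde J}E(\tilde y,p_1,\tilde u)\,d\tau\le C\varepsilon .$$

Extend the three extremals to $[0,T]$ and apply Lemma 3.2 twice. We get $r^m\le C\varepsilon=C|h|r^\alpha$, that is,

$$r\le C|h|^{1/(m-\alpha)}. \tag{3.7}$$

By (3.4), $|\nabla V(s',x')-p(s')|\le C|h|^\gamma$. The theorem follows, because $y$ and $p$ are Lipschitz, $\gamma\le1$, and $\partial_tV=H(x,\nabla V)$. □

When $m=2$ and $\alpha=1$, the theorem supplies the proximal subgradient that is assumed in [4]. Smoothness near the trajectory also follows directly from (3.7).

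**Corollary 3.4.** *In Theorem 3.3 let $m=2$, and let $H$ and $g$ be of class $C^k$, $2\le k\le\infty$. Then $V$ is $C^k$ in a neighbourhood of $(s,y(s))$ for $t<s<T$.*

*Proof.* Let $(Y,P)(\cdot,z)$ be the extremal with terminal data $(z,Dg(z))$, for $z$ near $y(T)$. It is of class $C^{k-1}$. By (3.7) with $\alpha=1$, for a.e. $(s',x')$ near $(s,y(s))$ there is $z$ such that

$$x'=Y(s',z),\qquad \nabla V(s',x')=P(s',z),\qquad |z-y(T)|\le C|x'-y(s')|.$$

This forces the differential of $(s',z)\mapsto(s',Y(s',z))$ at $(s,y(T))$ to be onto. By the inverse function theorem, $DV$ agrees a.e. near $(s,y(s))$ with a $C^{k-1}$ map. □

## 4. Optimality of the exponents

We first show that no system does better than $\alpha/(2-\alpha)$.

**Theorem 4.1.** *Consider any system satisfying (H1) and (H2), with $n\ge2$, and let $0<\alpha<1$. There exist $z_0\in\mathbb R^n$, $\nu\ne0$ and $t<T$ with the following property. For the cost*

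$$g(z)=\nu\cdot(z-z_0)\,\big(1+|z-z_0|^\alpha\big)$$

*there is an optimal trajectory $y:[t,T]\to\mathbb R^n$, with $0\notin D^*V(t,y(t))$, such that $V$ is not $\gamma$-regular at $(s,y(s))$ for any $s\in\,]t,T[$ and any $\gamma>\alpha/(2-\alpha)$.*

*Proof.* The cost is $C^{1,\alpha}_{loc}$, and $\nu\cdot Dg\ge|\nu|^2$. Hence $0\notin D^*V$ everywhere, by Theorem 2.3(ii).

*Step 1: choice of the extremal.* The function $H(x,\cdot)$ is convex, not linear, and $C^{1,1}_{loc}$ on the connected set $\mathbb R^n\setminus\{0\}$. So its Hessian cannot vanish almost everywhere. Hence there are a coordinate vector $e$, a number $c_0>0$ and a compact set $N\subset\mathbb R^n\times(\mathbb R^n\setminus\{0\})$ of positive measure on which $H_{pp}$ exists and $e\cdot H_{pp}e\ge c_0$.

Let $\Psi_\tau$ be the flow of (2.3). As $\tau\to0$, the set $\Psi_\tau(N)$ lies in shrinking neighbourhoods of $N$ and its measure tends to $|N|$. Thus $|N\setminus\Psi_\tau(N)|\to0$.

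Let $N_j$ be the set of points $\zeta\in N$ such that $\Psi_{-\tau}(\zeta)\notin N$ for a.e. $\tau\in[0,1/j]$. By Fubini's theorem, $|N_j\cap\Psi_\tau(N)|=0$ for a.e. such $\tau$. Letting $\tau\to0$, we get $|N_j|=0$.

Choose $(z_0,\nu)\in N\setminus\bigcup_jN_j$, and let $(y,p)$ be the extremal with these values at time $T$. Then

$$S_s=\{\tau\in[s,T]:(y(\tau),p(\tau))\in N\}$$

has positive measure for every $s<T$. If $T-t\le\tau_0$, then (3.2) shows that $\nu\cdot(z(T)-z_0)\ge0$ for every trajectory $z$ from $(t,y(t))$. So $y$ is optimal and $V(s,y(s))=0$. Also $p(s)\in\nabla^+V(s,y(s))$, by Theorem 2.2(i).

*Step 2: a competitor.* Fix $s\in\,]t,T[$ and write $S=S_s$. For small $\delta,\theta>0$, let $h=-\delta p(s)/|p(s)|^2$, and let $z$ solve

$$z'=-H_p(z,\,p+\theta\mathbf 1_Se),\qquad z(s)=y(s)+h.$$

This is an admissible trajectory; call $w$ its control. The difference $\xi=z-y$ satisfies

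$$\xi'=-\mathbf 1_S\big[H_p(y,p+\theta e)-H_p(y,p)\big]+O(|\xi|),\qquad \|\xi\|_{[s,T]}\le C(\delta+\theta|S|),$$

with constants independent of $s$ and $t$. By dominated convergence, for small $\theta$,

$$-e\cdot\xi(T)\ge\tfrac34c_0\theta|S|-C(T-t)\theta|S|-C\delta.$$

We choose $t$ at the outset so that $C(T-t)\le c_0/4$. Then $|\xi(T)|\ge\frac12c_0|S|\theta-C\delta$.

The function $E(z,\cdot,w)$ attains its minimum $0$ at $p+\theta\mathbf 1_Se$, so $E(z,p,w)\le C\theta^2$. By (3.1),

$$\nu\cdot\xi(T)\le-\delta+C(\theta^2+\delta^2).$$

Take $\theta=\eta\,\delta^{1/(2-\alpha)}$ with $\eta>0$ fixed. Then $\theta^2\ll\delta\ll\theta$ as $\delta\to0$. With constants independent of $\eta$, we obtain for small $\delta$

$$V(s,y(s)+h)\le g(z(T))\le-\delta+C\theta^2-c\,\delta\theta^\alpha=p(s)\cdot h-(c\eta^\alpha-C\eta^2)\,\delta^{1+\alpha/(2-\alpha)}.$$

The bracket is positive for small $\eta$. This is incompatible with (2.2) for any $\gamma>\alpha/(2-\alpha)$. □

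Thus $\alpha/(2-\alpha)$ is the exact exponent for each individual system with $m=2$. To treat $m>2$, we use a system whose velocity sets change shape along the trajectory.

**Example 4.2.** Let $n=2$, $T=3$ and $0<\alpha\le1$.

*The system.* Let $\rho$ be a continuous, even, $\pi$-periodic function, positive on $]0,\pi[$ and nondecreasing on $[0,\pi/2]$. The function

$$k(\vartheta)=\frac12\int_\vartheta^{\vartheta+\pi}\rho(\varphi)\sin(\varphi-\vartheta)\,d\varphi$$

is positive, even, $\pi$-periodic and $C^2$, and $k''+k=\rho$. We multiply $\rho$ by a constant so that $k(0)=1$. Then

$$\sigma(r\sin\vartheta,r\cos\vartheta)=r\,k(\vartheta)$$

is the support function of a convex body $K$, symmetric about both axes, with radius of curvature $\rho$.

Choose a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $]-\infty,1]$ and to $1$ on $[2,\infty[$. Set $U=K\times\overline{B(0,1)}$ and

$$f(x,u)=(1-\psi(x_2))\,u^0+\psi(x_2)\,u^1,\qquad u=(u^0,u^1)\in U.$$

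Then $H(x,p)=(1-\psi(x_2))\sigma(p)+\psi(x_2)|p|$ is $C^2$, and it is $C^\infty$ if $\rho$ is. The set $f(x,U)$ has radius of curvature $(1-\psi)\rho+\psi\ge\min(\rho,1)$, which vanishes at most at isolated angles. So $f(x,U)$ has no corners, and the system satisfies (H1)–(H3).

*A family of calibrations.* For $|q|\le q_0$, with $q_0$ small, the equation $H(x,(q,\ell))=1$ defines a function $\ell(x_2,q)$ with $\ell(x_2,0)=1$. It is as smooth as $H$, and it is even and concave in $q$. We have

$$\ell=1-\kappa(q)\quad\text{for } x_2\le1,\qquad \ell=\sqrt{1-q^2}\quad\text{for } x_2\ge2,$$

where $\sigma(q,1-\kappa(q))=1$. The second derivative of $\sigma(q,1)$ is $\rho(\arctan q)(1+q^2)^{-3/2}$, and $\partial_2\sigma\ge1/2$ near $(0,1)$. Hence

$$0\le\kappa(q)\le2(\sigma(q,1)-1)\le q^2\rho(q). \tag{4.1}$$

Define

$$W(x,q)=qx_1+\int_0^{x_2}\ell(\lambda,q)\,d\lambda,\qquad \Theta(x)=\max_{|q|\le q_0}W(x,q).$$

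The velocity sets are symmetric and $H(x,\nabla W)=1$. Therefore $W(\cdot,q)$ grows at rate at most $1$ along every trajectory. In particular, $z_2\le\Theta(z)\le3$ at each point $z$ reachable at time $3$ from the origin at time $0$.

Let $z_0=(0,3)$. For $z$ near $z_0$ we have $W_{qq}\le-1/2$, and $W_q(z_0,0)=0$. So the maximizer $q(z)$ is $C^1$, and $D\Theta(z)=(q(z),\ell(z_2,q(z)))$. Thus $\Theta$ is $C^2$ near $z_0$, and $C^\infty$ there if $\rho$ is. Also $\Theta(z_0)=3$ and $D\Theta(z_0)=e_2$.

*The cost.* Let $0\le\chi\le1$ be a smooth cutoff, equal to $1$ on $B(z_0,\epsilon)$, supported in $B(z_0,2\epsilon)$, with $|D\chi|\le C/\epsilon$. Put

$$g_0=3-z_2-\chi\,(\Theta-z_2),\qquad g(z)=\begin{cases}g_0(z)\,(1+|z-z_0|^\alpha)&\text{if }\alpha<1,\\ g_0(z)\,e^{z_1}&\text{if }\alpha=1.\end{cases}$$

For small $\epsilon$, the function $g_0$ is $C^2$ and $\partial_2g_0\le-1/2$. Since $g_0(z_0)=0$, we have $g\in C^{1,\alpha}_{loc}$. If $\alpha=1$ and $\rho$ is smooth, then $g$ is $C^\infty$ and $Dg$ never vanishes.

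We have $g\ge0$ on the reachable set above, and $g(z_0)=0$. So $y(s)=(0,s)$ is optimal on $[0,3]$, with $V(s,y(s))=0$ and dual arc $p\equiv-e_2$. As $Dg\neq0$ on $\{g=0\}$, Theorem 2.3(ii) gives $0\notin D^*V(0,y(0))$. Hence $V$ is differentiable along $y$ on $]0,3[$, with $\nabla V=-e_2$.

*A competitor.* Fix $0<s<1$, and let $\delta,q>0$ be small. Consider the trajectory

$$z'=H_p(z,\nabla W(z,q)),\qquad z(s)=y(s)+\delta e_2.$$

It converges uniformly to $y$ as $\delta,q\to0$. We have $z_1'\ge0$, because $H$ is even and convex in $p_1$, and $z_1'=q$ when $z_2\ge2$. Therefore $z_1(3)\ge q/2$.

Along $z$, the function $W(\cdot,q)$ grows at rate exactly $1$. Hence

$$\Theta(z(3))\ge(s+\delta)(1-\kappa(q))+3-s\ge3+\delta-\kappa(q).$$

If $\kappa(q)\le\delta/2$, then $g(z(3))\le-(\delta-\kappa(q))(1+(q/2)^\alpha)$. Consequently

$$V(s,y(s)+\delta e_2)\le-\delta+\kappa(q)-\tfrac14\delta q^\alpha. \tag{4.2}$$

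**Theorem 4.3.** *Let $\alpha,\beta\in\,]0,1]$. There are a planar system satisfying (H1), (H2), (H3$_\beta$), a cost $g\in C^{1,\alpha}_{loc}$, and an optimal trajectory $y:[0,3]\to\mathbb R^2$ with $0\notin D^*V(0,y(0))$, such that the following holds for $0<s<1$: $V$ is $\gamma$-regular at $(s,y(s))$ if and only if*

$$\gamma\le\frac{\alpha\beta}{1+\beta-\alpha\beta}.$$

*If $\alpha=1$ and $1/\beta$ is an odd integer, then $f$, $H$ and $g$ can be taken $C^\infty$.*

*Proof.* Let $m=1+1/\beta$, and take $\rho$ proportional to $|\sin\vartheta|^{m-2}$ in Example 4.2.

Consider two boundary points of $f(x,U)$ with normal angles $\vartheta<\vartheta'\le\vartheta+\pi$, and let $\bar\vartheta$ be the middle angle. Projecting on the tangent at $\bar\vartheta$, we see that their distance is at least

$$\int_\vartheta^{\vartheta'}\min(\rho(\varphi),1)\cos(\varphi-\bar\vartheta)\,d\varphi\ge c(\vartheta'-\vartheta)^{m-1}.$$

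This is (H3$_\beta$), so Theorem 3.3 gives the "if" part.

By (4.1), $\kappa(q)\le Cq^m$. Choosing $q=\eta\,\delta^{1/(m-\alpha)}$ in (4.2), with $\eta$ small, we get

$$V(s,y(s)+\delta e_2)\le-\delta-c\,\delta^{1+\alpha/(m-\alpha)}.$$

By (2.2), no larger exponent is possible. Finally, $\rho$ is smooth when $m$ is an even integer. □

**Theorem 4.4.** *Let $\omega:\,]0,\infty[\,\to\,]0,\infty[$ be nondecreasing, with $\omega(0+)=0$. There is a planar problem satisfying (H1)–(H3), with $f,H,g$ of class $C^\infty$ and $Dg\ne0$ everywhere, that has an optimal trajectory $y:[0,3]\to\mathbb R^2$ such that*

$$V(s,y(s)+\delta e_2)-V(s,y(s))-\delta\,\nabla V(s,y(s))\cdot e_2\le-\delta\,\omega(\delta)$$

*for each $s\in\,]0,1[$ and all small $\delta>0$.*

*Proof.* In Example 4.2 take $\alpha=1$. Let $\rho$ be the normalized multiple of an admissible smooth function $\rho_0$ that vanishes so fast at $0$ that $\omega(\rho_0(q))\le q/8$ for small $q>0$.

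Every small $\delta>0$ equals $8q\rho(q)$ for some small $q>0$. Then $\delta\le\rho_0(q)$, so $\omega(\delta)\le q/8$. By (4.1), $\kappa(q)\le q\delta/8$. Now (4.2) gives $V(s,y(s)+\delta e_2)\le-\delta-q\delta/8\le-\delta-\delta\,\omega(\delta)$. □

In particular, analyticity cannot be replaced by $C^\infty$ smoothness in case (c). The choice $\omega(\delta)=\sqrt\delta$ also shows that the proximal subgradient required in [4] may be missing along a whole interior arc, although all the hypotheses of Theorem 2.3(i) hold.

## 5. The size of the set where regularity is lost

In this section $0<\alpha<1$ and $g\in C^{1,\alpha}_{loc}$. Let $\Sigma_\gamma(s)$ be the set of points at which $V(s,\cdot)$ is not $\gamma$-regular, and let

$$L(s)=\bigcap_{\gamma>\alpha/(2-\alpha)}\Sigma_\gamma(s).$$

The following lemma uses only semiconcavity. For the analogous bound for convex functions, see [1].

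**Lemma 5.1.** *For $0<\gamma<\alpha$ we have $\dim_H\Sigma_\gamma(s)\le n-1+\gamma/\alpha$.*

*Proof.* We work in a bounded region. By (H1), $v=V(s,\cdot)$ is an infimum, over the controls, of functions that are uniformly $C^{1,\alpha}$ there. Hence

$$v(x+h)\le v(x)+q\cdot h+C|h|^{1+\alpha},\qquad q\in D^+v(x). \tag{5.1}$$

Given a dyadic cube of side $\delta$, let $Q$ be the concentric closed cube of side $3\delta$, and let $\Delta$ be the diameter of $\bigcup_{x\in Q}D^+v(x)$. Call the dyadic cube *bad* if $\Delta>\delta^\gamma$. Every point of $\Sigma_\gamma(s)$ lies in arbitrarily small bad cubes. It therefore suffices to show that there are at most $C\delta^{1-n-\gamma/\alpha}$ bad cubes of side $\delta$.

For a bad cube, choose $x,x'\in Q$, $q\in D^+v(x)$, $q'\in D^+v(x')$ and a coordinate vector $e$ with $(q-q')\cdot e\ge\Delta/\sqrt n$. For $\xi\in Q$ we have

$$v(\xi)\ge v(x)+q\cdot(\xi-x)-3\sqrt n\,\Delta\delta,$$

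and the same holds with $x',q'$. Put $l=7n\delta$. We bound $v(\xi-le)$ by (5.1) at $x$, and $v(\xi+le)$ by (5.1) at $x'$. For small $\delta$ this gives

$$v(\xi+le)+v(\xi-le)-2v(\xi)\le-\sqrt n\,\Delta\delta+C\delta^{1+\alpha}\le-\delta^{1+\gamma}. \tag{5.2}$$

Now consider any progression $\xi_j=\xi_0+jle$ in our region. The quotients $d_j=(v(\xi_{j+1})-v(\xi_j))/l$ are bounded, and (5.1) gives $d_j-d_i\le C((j-i)l)^\alpha$ for $j\ge i$.

Suppose that (5.2) holds at $M$ points of the progression. At each of them the quotient drops by at least $c\delta^\gamma$. The at most $M+1$ remaining stretches have bounded total length, so by concavity of $r\mapsto r^\alpha$ the quotient rises on them by at most $C(M+1)^{1-\alpha}$ in total. Thus $M\delta^\gamma\le C(M+1)^{1-\alpha}$, that is, $M\le C\delta^{-\gamma/\alpha}$.

By Fubini's theorem, the set where (5.2) holds for some coordinate vector has measure at most $C\delta^{1-\gamma/\alpha}$. It contains all bad cubes of side $\delta$, and the required count follows. □

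**Theorem 5.2.** *Let $n\ge2$ and $0<\alpha<1$.*

(i) *Under (H1) and (H2), for every $g\in C^{1,\alpha}_{loc}$ and every $s$,*
$$\dim_HL(s)\le n-1+\frac1{2-\alpha}.$$

(ii) *Consider the system $y'=u$, $|u|\le1$, with $T=1$. There is $g\in C^{1,\alpha}_{loc}$, with $Dg\ne0$ everywhere, such that for every $s\in\,]0,1[$ the set*
$$L(s)\cap\{y(s): y\text{ is optimal on }[0,1]\}$$
*has Hausdorff dimension $n-1+1/(2-\alpha)$.*

*Proof.* Part (i) follows from Lemma 5.1 by letting $\gamma$ decrease to $\alpha/(2-\alpha)$. We prove (ii).

*Step 1: the cost.* Let $r_k=2^{-(k+5)!}$ and

$$\Phi(\lambda,\eta)=\lambda+\epsilon\sum_{k\ge1}r_k^{1+\alpha}\sin\frac\lambda{r_k}\,\cos\frac\eta{r_k}.$$

The series is lacunary, so $D\Phi$ is bounded and $\alpha$-Hölder continuous. Fix $\epsilon\in\,]0,1[$ so small that $1/2\le\partial_\lambda\Phi\le3/2$. Define $g$ by

$$z_n=\Phi(g(z),z_1).$$

Then $Dg$ is bounded and $\alpha$-Hölder continuous, $\partial_ng=1/\partial_\lambda\Phi>0$, and $g-z_n$ is bounded. Recall that $V(s,x)$ is the minimum of $g$ on $\overline{B(x,1-s)}$.

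*Step 2: a Cantor set of levels.* Let

$$\Lambda=\{\lambda\in[0,1]:\operatorname{dist}(\lambda,\pi r_k\mathbb Z)\le2^{-k}r_k^{2-\alpha}\text{ for all }k\}.$$

Each interval of generation $k-1$ contains at least $M_k\asymp2^{-k}r_{k-1}^{2-\alpha}/r_k$ intervals of generation $k$, separated by gaps longer than $r_k$. The standard estimate for such sets [9, Example 4.6] gives

$$\dim_H\Lambda\ge\liminf_{k\to\infty}\frac{\log(M_2\cdots M_{k-1})}{-\log(M_kr_k)}=\frac1{2-\alpha}.$$

Fix $s$, and let $X=\{x:V(s,x)\in\Lambda\}$. The Lipschitz map $x\mapsto(x_1,\dots,x_{n-1},V(s,x))$ sends $X$ onto $\mathbb R^{n-1}\times\Lambda$. Hence $\dim_HX\ge n-1+1/(2-\alpha)$. It remains to show that $X$ is contained in the set in (ii).

*Step 3: points of $X$ lie on trajectories optimal on $[0,1]$.* Let $x\in X$ and $\lambda=V(s,x)$. Since $|\sin(\lambda/r_k)|\le2^{-k}r_k^{1-\alpha}$, the function $\phi=\Phi(\lambda,\cdot)$ is $C^2$, with $|\phi''|\le\epsilon$.

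The ball $\overline{B(x,1-s)}$ lies in $\{g\ge\lambda\}=\{z_n\ge\phi(z_1)\}$ and touches its boundary at some point $\bar z$. Thus $x=\bar z+(1-s)\nu$, where $\nu$ is the upward unit normal at $\bar z$.

Every $z\in\overline{B(\bar z+\nu,1)}$ satisfies $\nu\cdot(z-\bar z)\ge\frac12|z-\bar z|^2$. Since $|\phi''|\le1$, this implies $z_n\ge\phi(z_1)$. So $y(\tau)=\bar z+(1-\tau)\nu$ is optimal on $[0,1]$, and $y(s)=x$.

*Step 4: points of $X$ belong to $L(s)$.* Let $r=r_k$ with $k$ large, so that $|\cos(\lambda/r)|\ge1/2$. Choose $\eta^\pm$ within $2\pi r$ of $\bar z_1$ such that $\pm\cos(\lambda/r)\cos(\eta^\pm/r)\ge1/2$. Then

$$\partial_\lambda\Phi(\lambda,\eta^+)-\partial_\lambda\Phi(\lambda,\eta^-)\ge\epsilon\Big(r^\alpha-4\pi r\sum_{j<k}r_j^{\alpha-1}-2\sum_{j>k}r_j^\alpha\Big)\ge\frac\epsilon2r^\alpha .$$

Obtain $z^\pm$ from $\bar z$ by replacing the first coordinate with $\eta^\pm$ and the last with $\phi(\eta^\pm)$. Then $g(z^\pm)=\lambda$ and $\partial_ng(z^-)-\partial_ng(z^+)\ge cr^\alpha$. By tangency at $\bar z$, the points $z^\pm$ are within $Cr^2$ of $B(x,1-s)$. Therefore

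$$V(s,x\pm\delta e_n)\le g(z^\pm\pm\delta e_n)+Cr^2\le\lambda\pm\delta\,\partial_ng(z^\pm)+C\delta^{1+\alpha}+Cr^2.$$

Take $\delta=Ar^{2-\alpha}$, with $A$ a large constant. Then $\delta^{1+\alpha}=o(r^2)$. Adding the two inequalities, we find for all large $k$

$$V(s,x+\delta e_n)+V(s,x-\delta e_n)-2V(s,x)\le-r^2=-(\delta/A)^{1+\alpha/(2-\alpha)}.$$

By (2.2), $x\in L(s)$. □

Letting $\gamma\to0$ in Lemma 5.1 recovers the known bound $n-1$ for the dimension of the singular set of $V(s,\cdot)$. In Theorem 5.2(ii), therefore, the points where the exponent of Theorem 3.3 is exact form a set of strictly larger dimension than the singular set.
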